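# Testing the Dimension of Disagreement in the Judge Leniency Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monotonicity in a judge leniency design makes judges differ along a single trait. I ask when the data can refute a random-coefficient threshold model with $k$ latent traits, given random assignment, exclusion, and an outcome with $K$ values. With enough judges, refutation is possible if and only if $k<L=2K-1$. For such $k$, leave the signs of the coefficients free, and draw the judges' outcome–treatment distributions independently from a small ball of radius $r$ around an interior point, with density at most a fixed multiple of the uniform. The number of judges needed for a refutation then has exact order $r^{-2kL/((k+1)(L-k))}$. For a binary outcome this is $r^{-3/2}$ for one trait and $r^{-4}$ for two. With a binary outcome and two traits whose coefficients are nonnegative, the largest possible misfit in the ball is $r^{2+o(1)}$ if and only if the Erdős–Lovász–Simmons–Straus conjecture on halving lines is true.

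## 1 Introduction

This paper determines how many dimensions of disagreement among judges can be detected when each case is heard by only one judge. In a judge leniency design, the judge assigned to a case serves as an instrument for a decision such as pretrial detention. The usual monotonicity condition requires all judges to rank defendants in the same way. Coulibaly, Hsu, Mourifié and Wan (2024, CHMW hereafter) give the sharp testable implications of this design and reject them for several offense types in Philadelphia. To salvage the design, they let judges with different observed characteristics use different rankings.

That repair raises a question. Suppose that judges differ along $k$ traits, such as severity toward drug offenses and toward violent offenses, and that the researcher observes neither the traits nor how they bear on a given case. Can the data still contradict the model? If so, for which $k$, and how many judges does it take?

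I give three answers. First, if the outcome takes $K$ values, then $L=2K-1$ traits reproduce every data set that is compatible with random assignment and exclusion, and no smaller number does. With a binary outcome, the data can show that judges differ in at least three dimensions. They can never show that a fourth is needed.

Second, for $k<L$ and coefficients of unrestricted sign, I find the exact order of the number of judges needed for a refutation. The judges' distributions of outcome and treatment are drawn at random, with bounded density, within a small distance $r$ of a common interior point. For a binary outcome and uniform draws, two judges refute monotonicity with a probability that does not shrink with $r$. Refuting one trait takes on the order of $r^{-3/2}$ judges, and refuting two takes on the order of $r^{-4}$. Far below these counts, the model fits the population distributions exactly with high probability, so larger caseloads do not help.

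Third, one may require each trait to push every case in the same direction. With one trait, this is monotonicity. With two traits and a binary outcome, I bound the largest detectable violation above and below by the number of halving lines of a planar point set. Whether that violation has exponent two is equivalent to a conjecture of Erdős, Lovász, Simmons and Straus (1973).

Earlier work settles the two ends of this hierarchy. Kitagawa (2015), Mourifié and Wan (2017) and CHMW give sharp implications under monotonicity. Frandsen, Lefgren and Leslie (2023), Goldsmith-Pinkham, Hull and Kolesár (2026) and Hounyo (2026) develop tests for judge designs. Pearl (1995), Bonet (2001) and Kédagni and Mourifié (2020) treat unrestricted selection. I know of no earlier result on when the number of latent traits is refutable from such data.

Section 2 introduces the model and finds the dimension at which it loses its testable content. Section 3 counts the judges and gives a test. Section 4 treats two signed traits, and Section 5 concludes. All proofs are in the appendix.

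## 2 Model and Testable Implications

There are $J$ judges. A defendant has potential treatments $D_1,\dots,D_J\in\{0,1\}$ and potential outcomes $Y_0,Y_1$ in a set $\mathcal Y$ with $K\ge2$ elements. Let $Z$ be the assigned judge.

**Assumption 1 (Random assignment and exclusion).** $Z$ is independent of $(Y_0,Y_1,D_1,\dots,D_J)$. The researcher observes $Z$, $D=D_Z$ and $Y=Y_D$.

**Assumption 2 ($k$ traits).** There are vectors $\nu_1,\dots,\nu_J\in\mathbb R^k$ and case-specific variables $(B,U)\in\mathbb R^k\times\mathbb R$, with $(Y_0,Y_1,B,U)$ independent of $Z$, such that
$$D_z=1\{B'\nu_z\ge U\}.$$
The traits are *signed* if all coordinates of $B$ are nonnegative.

The traits are unknown, and $(B,U)$ may depend on the potential outcomes in any way.

The *profile* of judge $z$ is $\theta_z(y,d)=\mathbb P(Y=y,D=d\mid Z=z)$. Profiles lie in a simplex of dimension $L=2K-1$. Write $\|\cdot\|$ for the total variation norm, which is half the $\ell_1$ norm. Two arrays $\theta=(\theta_1,\dots,\theta_J)$ and $\vartheta$ are compared by
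$$\rho(\theta,\vartheta)=\frac1J\sum_{z}\|\theta_z-\vartheta_z\|.$$

Let $\mathcal M$ be the set of arrays that Assumption 1 can generate. Let $\mathcal M_k$ be the subset generated under Assumption 2, and $\mathcal M_k^+$ the subset generated with signed traits. Each is a finite union of polytopes, because there are finitely many possible families of response patterns. An array in $\mathcal M\setminus\mathcal M_k$ *refutes* $k$ traits.

The set $\mathcal M_1^+$ is the monotone design (Vytlacil, 2002), and
$$\mathcal M_k^+\subseteq\mathcal M_k\subseteq\mathcal M_{k+1}^+\subseteq\mathcal M.\tag{1}$$
For the middle inclusion, replace $\nu_z$ by $(\nu_z,-\mathbf 1'\nu_z)$ and $B$ by $(B+b\mathbf 1,b)$, where $b=\max_i|B_i|$.

The signed model covers judges who weigh $k$ criteria $V\in[0,1]^k$ differently. Suppose $D_z=1\{a_z'V\le t_z\}$, where the weights $a_z$ sum to one. Take $B_i=1+V_k-V_i$ and $\nu_{zi}=a_{zi}$ for $i<k$, together with $B_k=1$, $\nu_{zk}=t_z-\sum_{i<k}a_{zi}$ and $U=V_k$. When exclusion is maintained, CHMW's partial threshold-crossing model with $k$ groups is the case in which every $a_z$ is a unit vector.

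**Theorem 1 (The critical dimension).**

(i) *For every $J$, $\mathcal M_L^+=\mathcal M$. Moreover, any joint law of $(Y_0,Y_1)$ that is compatible with an array under Assumption 1 remains compatible with it under $L$ signed traits.*

(ii) *If $k<L$, then $\mathcal M_k\ne\mathcal M$ for all sufficiently large $J$.*

Thus $L$ traits have neither testable content nor identifying power for the law of the potential outcomes. The proof of (i) uses a Roy model in which each judge attaches her own utilities to the outcomes.

Smaller models are refutable because a defendant's treatment changes only when the judge's traits cross one hyperplane.

**Example 1.** Let $Y_0=Y_1$ be uniform on $\{1,2,3\}$, and let judge $z\in\{1,2,3\}$ detain exactly the defendants with $Y_0=z$. Any two profiles are at distance $2/3$. With one trait, each defendant switches treatment at most once as the judges are taken in order. The distances between consecutive profiles would then sum to at most one, but here they sum to $4/3$. Two traits suffice: place the judges at the corners of a triangle.

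In general, profiles must cluster as points of a $k$-dimensional set do.

**Theorem 2 (Clustering inequalities).** *Let $\theta\in\mathcal M_k$. For each integer $s\ge1$, there is a set $\mathcal C$ of at most $\binom{s+2k}{k}$ distributions such that*
$$\frac1J\sum_z\min_{\vartheta\in\mathcal C}\|\theta_z-\vartheta\|\le\frac{k}{s+1}.$$

### 2.1 Connection to existing results

Under monotonicity, the defendants on whom two judges disagree all move in one direction. Hence
$$\|\theta_z-\theta_{z'}\|=|p_z-p_{z'}|,\qquad p_z=\mathbb P(D=1\mid Z=z),\tag{2}$$
which is the pairwise form of CHMW's implications. This restriction is unchanged if all differences between judges are scaled down. Theorem 2 has no such invariance, so the size of the differences matters below.

Assumption 2 is the random-coefficient selection equation of Heckman and Vytlacil (2005), Gautier and Hoderlein (2015) and Gautier (2020), with the observed instrument replaced by unknown traits. Ura and Zhang (2024) bound treatment effects in related models. Kaido and Ponomarev (2026) derive testable implications when the admissible response patterns are known, whereas here those patterns depend on the unknown traits. Assumption 2 is also the spatial voting model (Poole, 2005), but in roll-call data many voters decide the same case.

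## 3 Testing the Number of Traits

Fix a profile $\theta^\circ$ whose cells all have positive probability. Let $\mathbb B_r$ be the set of profiles within distance $r$ of $\theta^\circ$.

**Assumption 3 (Random judges).** The profiles $\theta_1,\dots,\theta_J$ are independent draws from a density on $\mathbb B_r$ that is at most $\Lambda$ times the uniform density.

From here on, $c$, $C$ and $r_0$ are positive constants that depend only on $(K,\theta^\circ,\Lambda)$ and may change from line to line.

### 3.1 The number of judges

For $1\le k<L$, define
$$\delta_k(r)=r^{L/(L-k)},\qquad J_k(r)=\delta_k(r)^{-2k/(k+1)}=r^{-\frac{2kL}{(k+1)(L-k)}}.$$

Here is the intuition. The profiles available under a $k$-trait model form a surface that has on the order of $\delta^{-k}$ distinguishable points at resolution $\delta$. The ball has on the order of $(r/\delta)^L$ such points. The surface can therefore be folded to pass within $\delta_k(r)$ of every point of the ball, but no closer.

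To fit $J$ judges exactly, the remaining errors must be corrected by adding defendants. One defendant's hyperplane can serve many judges at once, so the correction uses a mass of only about $\delta_k(r)J^{(k+1)/(2k)}$. The available mass runs out when $J$ reaches $J_k(r)$.

**Theorem 3 (Refutation threshold).** *Let $1\le k<L$ and $r\le r_0$.*

(i) *Every array $\theta\in\mathbb B_r^J$ belongs to $\mathcal M$. For each such array there is $\vartheta\in\mathcal M_k$ with $\max_z\|\theta_z-\vartheta_z\|\le C\delta_k(r)$.*

(ii) *Under Assumption 3,*
$$\mathbb P(\theta\notin\mathcal M_k)\le C\big(J/J_k(r)\big)^{(k+1)/k}.$$

(iii) *Under Assumption 3, if $J\ge CJ_k(r)$, then*
$$\mathbb P\big(\rho(\theta,\mathcal M_k)\le c\,\delta_k(r)\big)\le e^{-J}.$$

The probability of refutation thus tends to zero when $J/J_k(r)\to0$ and to one when $J/J_k(r)\to\infty$.

Define the *largest misfit* of a model as the supremum, over $J$ and $\theta\in\mathbb B_r^J$, of the $\rho$-distance from $\theta$ to the model. Parts (i) and (iii) show that the largest misfit of $\mathcal M_k$ has exact order $\delta_k(r)$. For a binary outcome and uniform draws, the orders are as follows.

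| Model | Judges needed | Largest misfit |
|---|---|---|
| Monotonicity | bounded | $r$ |
| One trait | $r^{-3/2}$ | $r^{3/2}$ |
| Two traits | $r^{-4}$ | $r^3$ |
| Three traits | never refuted | $0$ |

The first row follows from (2). Two uniform draws violate (2) with a positive probability that does not depend on $r$. Two judges with equal propensities and profiles $2r$ apart are at distance at least $r/2$ from $\mathcal M_1^+$.

Finer outcomes lower the exponents. With two traits and a three-valued outcome, the order of the number of judges is $r^{-20/9}$.

**Remark 1.** For $k\ge2$, the inequalities of Theorem 2 do not reach the threshold. A grid on $\mathbb B_r$ achieves average distance $Crs^{-k/L}$, which satisfies them for $s\le c/\delta_k(r)$. For larger $s$, they hold trivially if $J\le c\,\delta_k(r)^{-k}$. With two traits and a binary outcome, they therefore need on the order of $r^{-6}$ judges, while the full model is refuted at order $r^{-4}$.

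### 3.2 A finite sample test

Suppose each judge hears $m$ cases and all cases are independent. Let $\hat\theta$ be the array of sample frequencies. Reject $k$ traits when
$$\rho(\hat\theta,\mathcal M_k)>c_\alpha:=\frac12\sqrt{\frac Lm}+\sqrt{\frac{\log(1/\alpha)}{2mJ}}.$$
The statistic is the minimum of finitely many linear programs. I do not claim that it can be computed efficiently.

**Proposition 1.** *The test has level $\alpha$ for all $k$, $J$ and $m$. If $k<L$ and $r\le r_0$, the following also hold.*

(i) *Under Assumption 3, if $J\ge CJ_k(r)$ and $m\ge C(1+\log(1/\alpha))\,\delta_k(r)^{-2}$, the test rejects with probability at least $1-\alpha-e^{-J}$.*

(ii) *Every level-$\alpha$ test of $\mathcal M_k$ has power at most $\alpha+C\sqrt{mJ}\,\delta_k(r)$ at every array in $\mathbb B_r^J$.*

With two traits and a binary outcome, no test has nontrivial power unless the total number of cases is at least of order $r^{-6}$.

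## 4 Salvaging the Design with Two Signed Traits

The smallest signed relaxation of monotonicity is $\mathcal M_2^+$. Take a binary outcome, and let $\Delta^+(r)$ be the largest misfit of this model. By (1) and Theorem 3, it lies between $cr^3$ and $Cr^{3/2}$.

In this model a defendant is a point in the plane, and a judge detains the points below a line. Judges with similar propensities correspond to lines that cut off similar masses. The model's flexibility therefore depends on how many different lines can do so.

For even $n$, consider $n$ points in the plane with no three collinear. A pair is *halving* if the line through it has $(n-2)/2$ points on each side. Let $h(n)$ be the largest possible number of halving pairs.

Erdős, Lovász, Simmons and Straus (1973) conjectured that $h(n)=n^{1+o(1)}$. Tóth (2001) proved $h(n)\ge ne^{c\sqrt{\log n}}$ for large $n$. Dey (1998) proved $h(n)=O(n^{4/3})$, and a recent preprint (OpenAI, 2026) lowers that exponent by an unspecified positive amount.

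**Theorem 4 (Halving lines).** *Let $K=2$ and $r\le r_0$.*

(i) *For every even $n$ with $4\le n\le c/r$,*
$$\Delta^+(r)\le \frac{C\log n}{n\,h(n)}.$$

(ii) *For $n=\lceil r^{-6}\rceil$,*
$$\Delta^+(r)\ge \frac{c\,r^2n}{h(2n)}.$$

(iii) *As $r\to0$, $\Delta^+(r)=o(r^2)$. Moreover, $\Delta^+(r)=r^{2+o(1)}$ if and only if $h(n)=n^{1+o(1)}$.*

Violations of monotonicity in $\mathbb B_r$ can be of order $r$. Allowing a second signed trait reduces all of them to $o(r^2)$.

## 5 Conclusion

Under random assignment and exclusion, the number of traits along which judges differ is testable below $2K-1$ and not beyond. Below that dimension and with free signs, Theorem 3 gives the order of the number of randomly drawn judges that a refutation requires.

Several quantities remain undetermined. The constants in Theorem 3 are not computed, and specially arranged profiles may refute a model with fewer judges than random ones. For signed traits with $2\le k<L$, inclusion (1) only places the number of judges between the orders $J_{k-1}(r)$ and $J_k(r)$. Proposition 1 also leaves a gap between the necessary and the sufficient caseload.

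---

# APPENDIX

## A Proofs of Main Results

Let $e_{y,d}$ be the point mass at $(y,d)$. Detaining a unit mass of defendants of type $(Y_0,Y_1)=(y_0,y_1)$ changes a profile by $e_{y_1,1}-e_{y_0,0}$. Fix $y^*\in\mathcal Y$. The $L$ such vectors with $y_0=y^*$ or $y_1=y^*$ form a basis $v_1,\dots,v_L$ of the vectors whose entries sum to zero.

Write a profile as $\theta^\circ+\sum_i\xi_iv_i$. Fix $A$ so that $|\xi_i|<Ar$ on $\mathbb B_r$, and let $\eta$ be the smallest cell of $\theta^\circ$.

For points $x=(x_1,\dots,x_J)$ in $\mathbb R^k$, let $\mathcal S(x)$ be the family of subsets of $\{1,\dots,J\}$ cut out by halfspaces. It contains the empty set and is closed under complements. For $f\in\mathbb R^J$, put
$$|f|_x=\inf\Big\{\sum_S|a_S|:\ f=\sum_{S\in\mathcal S(x)}a_S1_S\Big\}.$$
This is Barron's (1992) variation with respect to halfspaces. It is subadditive, and the infimum is attained when finite. If $f$ depends on a single coordinate of $x_z$, then $|f|_x$ is at most the absolute initial value of that function plus its total variation.

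Two normalizations are used. An affine change of variables puts the traits in $[0,1]^k$. Also, each response pattern is generated by an open set of values of $(B,U)$, so we may assume that $(B,U)$ has a density. In the signed case, we may further assume $B>0$.

### A.1 Proof of Theorem 1

**(i)** Let $\mu$ be a law of $(Y_0,Y_1)$ compatible with $\theta$, and fix $z$. Consider the functions $\pi:\operatorname{supp}\mu\to[0,1]$ that satisfy
$$\sum_{y_0}\mu\,\pi=\theta_z(y_1,1)\ \text{ for all }y_1,\qquad \sum_{y_1}\mu\,(1-\pi)=\theta_z(y_0,0)\ \text{ for all }y_0.$$
The function $\mathbb P(D_z=1\mid Y_0,Y_1)$ is one of them. Among them, minimize $\frac12\sum\mu\pi^2$, as in quadratically regularized transport (Blondel, Seguy and Rolet, 2018).

The constraints are linear, so Lagrange multipliers exist. The minimizer therefore has the form
$$\pi_z(y_0,y_1)=\min\{1,\max\{0,\ a_{z1}(y_1)+a_{z0}(y_0)\}\}.$$
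Moving a constant from $a_{z0}$ to $a_{z1}$, assume $a_{z0}(y^*)=0$.

Draw $(Y_0,Y_1)$ from $\mu$ and an independent uniform $U$ on $[0,1]$. Set $D_z=1\{a_{z1}(Y_1)+a_{z0}(Y_0)\ge U\}$. This rule reproduces $\theta_z$ for every $z$. It has $L$ signed traits, with $B$ listing the indicators $1\{Y_1=y\}$ for all $y$ and $1\{Y_0=y\}$ for $y\ne y^*$.

**(ii)** This follows from Theorem 3(i) and (iii). ∎

### A.2 Proof of Theorem 2

For $x\in\mathbb R^k$, let $\theta(x)$ be the profile of a judge with traits $x$. Then $\|\theta(x)-\theta(x')\|$ is at most the probability that judges $x$ and $x'$ disagree. Let $\mathcal C$ consist of the profiles $\theta(x)$ at the vertices supplied by Lemma B.1. ∎

### A.3 Proof of Theorem 3

Write $\delta=\delta_k(r)$, and let $\xi_z$ be the coordinate vector of $\theta_z$.

**(i)** First use $L$ traits, with $x_z=\xi_z$. Each coordinate function has norm at most $3Ar$. For small $r$, Lemma B.3 gives $\theta\in\mathcal M_L=\mathcal M$.

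Now use $k$ traits. Apply Lemma B.4 with $q=\lfloor(c_0/r)^{1/(L-k)}\rfloor$. For small $c_0$ and $r_0$, we have $q\ge2$ and $\sum_i|\Phi_i|_x\le\eta/2$ for every choice of points $x$. The cell side $\epsilon=2Arq^{-k}$ is at most $C\delta$.

Choose $x_z$ in the cell matched with the cell that contains $\xi_z$. Then
$$\xi_{zi}=\Phi_i(x_z)+f_i(z),\qquad |f_i(z)|\le\epsilon.\tag{3}$$
By Lemma B.3, the array with coordinates $\Phi(x_z)$ lies in $\mathcal M_k$. Each of its profiles is within $L\epsilon$ of $\theta_z$.

**(ii)** In (3), draw each $x_z$ uniformly from its cell, independently across judges. Each cell of $[-Ar,Ar)^L$ has probability at most $Cq^{-kL}$. Hence the $x_z$ are i.i.d. on $[0,1)^k$ with density at most $C$, and they are almost surely distinct. By Lemma B.3, $\theta\in\mathcal M_k$ whenever $\sum_i|f_i|_x\le\eta/2$.

If $k=1$, then $|f_i|_x\le2J\epsilon$. The condition holds for $J\le cJ_1(r)$, and the claimed bound is trivial for larger $J$.

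If $k\ge2$, let $\ell_z=\min\{1,\min_{z'\ne z}|x_z-x_{z'}|\}$. For $t\le1$ we have $\mathbb P(\ell_z<t)\le CJt^k$. Therefore
$$\mathbb E[1/\ell_z]\le1+\int_0^\infty\min\{1,CJu^{-k}\}\,du\le CJ^{1/k}.$$
Lemma B.5 and Markov's inequality give
$$\mathbb P(\theta\notin\mathcal M_k)\le\mathbb P\Big(\epsilon^2\sum_z\ell_z^{-1}>c\Big)\le C\delta^2J^{(k+1)/k}=C\big(J/J_k(r)\big)^{(k+1)/k}.$$

**(iii)** Put $\epsilon=c_1\delta$, and take the cover of Lemma B.2. The $\epsilon$-neighborhood of each covering set has $\rho$-diameter at most $C\epsilon$. In the coordinates $\xi$, it lies in an $\ell_1$ ball of radius $CJ\epsilon$ in $\mathbb R^{LJ}$. That ball has volume $(2CJ\epsilon)^{LJ}/(LJ)!\le(C'\epsilon)^{LJ}$.

The joint density of the profiles is at most $(Cr^{-L})^J$. Since $\delta^{L-k}=r^L$,
$$\mathbb P\big(\rho(\theta,\mathcal M_k)\le\epsilon\big)\le e^{C\epsilon^{-2k/(k+1)}}\big(C\epsilon^{L-k}r^{-L}\big)^J=e^{Cc_1^{-2k/(k+1)}J_k(r)}\big(Cc_1^{L-k}\big)^J.$$
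Choose $c_1$ so that the last factor is at most $e^{-2J}$. The first factor is at most $e^J$ once $J$ exceeds a large enough multiple of $J_k(r)$. ∎

### A.4 Proof of Proposition 1

Let $R=\rho(\hat\theta,\theta)$. By the Cauchy–Schwarz inequality, $\mathbb ER\le\frac12\sqrt{L/m}$. Changing one case changes $R$ by at most $1/(mJ)$, so McDiarmid's inequality gives $\mathbb P(R>c_\alpha)\le\alpha$.

Since $|\rho(\hat\theta,\mathcal M_k)-\rho(\theta,\mathcal M_k)|\le R$, the test has level $\alpha$. For the same reason, it has power at least $1-\alpha$ when $\rho(\theta,\mathcal M_k)>2c_\alpha$. Theorem 3(iii) now gives (i).

For (ii), take $\vartheta$ from Theorem 3(i). Its cells are at least $\eta/2$ for small $r$. The Kullback–Leibler divergence between the two sampling laws is therefore at most $CmJ\delta_k(r)^2$. Apply Pinsker's inequality. ∎

### A.5 Proof of Theorem 4

Normalize $B_1+B_2=1$. Judge $z$ then detains a defendant exactly when the point $W=(B_1,U)$ is on or below the line with intercept $\nu_{z2}$ and slope $\nu_{z1}-\nu_{z2}$. Conversely, any bounded distribution of points and any nonvertical lines give a model with two signed traits, after an affine change of the horizontal axis.

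**(i)** Take $n$ points with $h(n)$ halving pairs and distinct abscissae. Color them red and blue so that the set $E$ of red–blue halving pairs has at least $h(n)/2$ members. A random coloring achieves this on average.

Replace each point by a short vertical segment. If the segments are short enough, every line that meets both segments of a pair in $E$ has exactly $(n-2)/2$ other segments below it and the rest above it.

Let $\tau=\eta/(6n)$. Put on each segment a mass $2\tau$ of each of the three types associated with $v_1,v_2,v_3$. Moving up the segment, the three cumulative masses, measured in units of $\tau$, can be made to follow any nondecreasing polygonal path from $0$ to $(2,2,2)$. Draw $u_1,\dots,u_n$ independently and uniformly from $[0,1]$. For red $i$ and blue $j$, use the paths
$$\begin{aligned}
\gamma_i&:\ 0\to(0,0,u_i)\to(1,0,u_i)\to(1,1,u_i+1)\to(2,1,u_i+1)\to(2,2,2),\\
\gamma_j&:\ 0\to(0,0,u_j)\to(0,1,u_j)\to(1,1,u_j)\to(1,2,u_j)\to(2,2,2).
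\end{aligned}$$

For $\{i,j\}\in E$, a line can cross the two segments at any prescribed heights. Its profile is a fixed vector plus $\tau\sum_lg_lv_l$, where $g$ is any point of $\gamma_i+\gamma_j$. The fixed vector is the same for all pairs in $E$.

Adding the second leg of $\gamma_i$ to the fourth leg of $\gamma_j$ gives the square $[1,2]^2\times\{u_i+u_j\}$. Adding the fourth leg of $\gamma_i$ to the second leg of $\gamma_j$ gives the same square at height $u_i+u_j+1$. Thus the square is available at a height in $[1,2]$ congruent to $u_i+u_j$ modulo one.

The segments carry total mass $\eta$. We can therefore add always-takers and never-takers so that $g=(\frac32,\frac32,\frac32)$ yields $\theta^\circ$. If $Ar\le\tau/4$, which holds for $n\le c/r$, every profile in $\mathbb B_r$ corresponds to some $g\in[\frac54,\frac74]^3$.

Fix such a $g$. The variables $u_i+u_j$ modulo one, for $\{i,j\}\in E$, are uniform and pairwise independent. For $t\le1/4$, the number of their representatives in $[1,2]$ that lie within $t$ of $g_3$ has mean $2t|E|$ and variance at most its mean. By Chebyshev's inequality, this number is zero with probability at most $1/(2t|E|)$.

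Integrating over $t$, the expected distance from $g_3$ to the nearest available height is at most $C\log n/h(n)$. Now average over the judges of any given array. Some realization of $(u_i)$ fits the array with $\rho$-error at most $C\tau\log n/h(n)$.

**(ii)** Put $\epsilon=c_0r^2n/h(2n)$, with $c_0\le1$ to be chosen. Since $h(2n)\ge n$, we have $\epsilon\le r^2$. If $\epsilon<r^3$, the claim follows from $\Delta^+(r)\ge cr^3$. So assume $\epsilon\ge r^3\ge n^{-1/2}$.

Fix $\vartheta\in\mathcal M_2^+$, generated with $W$ having a density, and sample $n$ defendants. For a Vapnik–Chervonenkis class, the expected uniform deviation of sample frequencies is at most $C/\sqrt n$. Hence some sample has all of the following properties:

- No three points are collinear, and the abscissae are distinct.
- No point lies on a judge's line.
- The sample profile of every line is within $C\epsilon$ of its population profile.

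Fix $1\le j<n$, and let the slope of a line run from $-\infty$ to $\infty$. The set of the $j$ lowest points relative to that slope changes by one swap at each line through two points that has $j-1$ points below it. Adding $|n-2j|$ points far below or far above makes all these pairs halving. The function $h$ is nondecreasing, as one sees by adding one point far above and one far below. So there are at most $h(2n)$ swaps.

Each swap moves the sample profile by at most $2/n$. The sample profiles with $j$ defendants detained can therefore be covered by $Ch(2n)/(n\epsilon)$ balls of radius $\epsilon$.

Changing $j$ by one moves the sample profile by at most $1/n$. If $\vartheta_z\in\mathbb B_{2r}$, the corresponding $j/n$ is within $3r$ of the treatment probability of $\theta^\circ$. It therefore suffices to use $Cr/\epsilon$ values of $j$, spaced $\lfloor\epsilon n\rfloor$ apart. Consequently, every $\vartheta_z\in\mathbb B_{2r}$ is within $C_1\epsilon$ of one of at most
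$$N=\frac{C_1r\,h(2n)}{n\epsilon^2}=C_1c_0(r/\epsilon)^3$$
centers, where $C_1$ does not depend on $c_0$.

Choose an array $\theta$ of $J\ge c_1(r/\epsilon)^3$ profiles in $\mathbb B_r$ that are pairwise at least $4C_1\epsilon$ apart. Suppose $\rho(\theta,\vartheta)\le C_1\epsilon/2$ for some $\vartheta\in\mathcal M_2^+$. Then at least half of the judges satisfy $\|\theta_z-\vartheta_z\|<C_1\epsilon$. Each of them is at distance less than $2C_1\epsilon$ from a center, and no two share a center. Thus $J\le2N$, which is false for small $c_0$. Hence $\Delta^+(r)\ge C_1\epsilon/2$.

**(iii)** Apply (i) with the largest admissible $n$. Tóth's bound gives $\Delta^+(r)=o(r^2)$.

If $h(n)=n^{1+o(1)}$, then (ii) gives $\Delta^+(r)\ge r^{2+o(1)}$. Conversely, suppose $\Delta^+(r)=r^{2+o(1)}$. Then (i) with $r=c/n$ gives
$$h(n)\le\frac{C\log n}{n\,\Delta^+(c/n)}=n^{1+o(1)}.\qquad∎$$

## B Lemmas and Intermediary Results

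Given $s$ hyperplanes in $\mathbb R^k$, adjoin the $2k$ facet hyperplanes of $[0,1]^k$. A *vertex* is the intersection of $k$ of these hyperplanes with independent normals. There are at most $\binom{s+2k}{k}$ vertices.

The first lemma applies the sampling argument for linear programs of Clarkson (1995) and Calafiore and Campi (2005).

**Lemma B.1 (Rounding).** *Let $\nu_z\in[0,1]^k$, and let $(B,U)$ have a density. For each $s\ge1$, there are $s$ hyperplanes and vertices $\hat\nu_1,\dots,\hat\nu_J$ such that*
$$\frac1J\sum_z\mathbb P\big(1\{B'\nu_z\ge U\}\ne1\{B'\hat\nu_z\ge U\}\big)\le\frac k{s+1}.$$

*Proof.* Draw $s+1$ independent copies of $(B,U)$, and fix $z$. Let $H_i$ be the closed halfspace that is bounded by the $i$th hyperplane and contains $\nu_z$. Let $\hat\nu_z$ be the lexicographically smallest point of $[0,1]^k\cap H_1\cap\dots\cap H_s$. It is a vertex.

Almost surely, the last copy treats $\nu_z$ and $\hat\nu_z$ differently exactly when $\hat\nu_z\notin H_{s+1}$. This is the event that deleting $H_{s+1}$ changes the minimizer $x^*$ over all $s+1$ halfspaces.

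At most $k$ halfspaces can have that property. Suppose $k+1$ did. Consider them together with one more convex set: the points of the cube that lie in all the remaining halfspaces and precede $x^*$ lexicographically. Any $k+1$ of these $k+2$ convex sets intersect. By Helly's theorem they all do, which contradicts the minimality of $x^*$.

By exchangeability, the disagreement probability is at most $k/(s+1)$. Average over $z$, and fix a realization of the first $s$ copies that attains the bound. ∎

The next lemma uses three published results.

- **(a)** If $M\ge N\ge2$, then $M$ real polynomials of degree at most $D$ in $N$ variables take at most $(50DM/N)^N$ sign vectors in $\{-,0,+\}^M$ (Warren, 1968; Matoušek, 2002, Theorem 6.2.1).
- **(b)** A subfamily of $\mathcal S(x)$ whose members pairwise differ in more than $\epsilon J$ elements has at most $C\epsilon^{-k}$ members. This is Haussler's (1995) packing lemma, applied to halfspaces in the form of Matoušek (1999, Lemma 5.14).
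- **(c)** Suppose a class of functions bounded by one has $L_2(Q)$ covering numbers at most $C\epsilon^{-V}$ for $0<\epsilon<1$. Then the log covering numbers of its convex hull are at most $C'\epsilon^{-2V/(V+2)}$, where $C'$ depends only on $C$ and $V$ (van der Vaart and Wellner, 1996, Theorem 2.6.9).

The use of (a) to count configurations follows Goodman and Pollack (1986).

**Lemma B.2 (Covering).** *Let $k<L$, $0<\epsilon<1$ and $J\ge1$. Then $\mathcal M_k$ is covered by at most*
$$\exp\big(C\epsilon^{-2k/(k+1)}\big)\,(C\epsilon^{-k})^J$$
*sets of $\rho$-diameter at most $C\epsilon$.*

*Proof.* Let $s=\lceil1/\epsilon\rceil$. By Lemma B.1, each array in $\mathcal M_k$ is within $k\epsilon$ of an array whose traits are vertices of some $s$ hyperplanes. Label each vertex by the $k$ hyperplanes that define it.

First, count the possibilities for the family of vertex sets cut out by halfspaces. For $k=1$, relabel the distinct vertices in increasing order, which leaves at most $s+2$ possibilities.

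For $k\ge2$, Cramer's rule makes the homogeneous coordinates of each vertex polynomials of bounded degree in the $(k+1)s$ coefficients of the hyperplanes. The signs of at most $Cs^{k(k+1)}$ polynomials of bounded degree thus determine which vertices exist and how every $(k+1)$-tuple of them is oriented.

The vertices affinely span $\mathbb R^k$, so these orientations determine the sign patterns of all minimal affine dependences. A set is cut out by a halfspace exactly when no such dependence has its positive part inside the set and its negative part outside. By (a), there are therefore at most $\exp(Cs\log 2s)$ possibilities. For every $k$, the count is at most $\exp(Cs^{2k/(k+1)})$.

Next, assign a vertex label to each judge. This can be done in at most $(Cs^k)^J$ ways. These choices determine $\mathcal S(\hat\nu)$.

Given that family, for each cell $(y,d)$ the vector of rounded probabilities across judges lies in the convex hull of $\{1_S:S\in\mathcal S(\hat\nu)\}$. Let $Q$ be uniform on the judges. By (b), these indicators satisfy the hypothesis of (c) with $V=2k$. Their convex hull is therefore covered by $\exp(C\epsilon^{-2k/(k+1)})$ balls of $L_2(Q)$ radius $\epsilon$.

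Take the product of these covers over the $2K$ cells, and enlarge each set by $k\epsilon$. ∎

**Lemma B.3 (Realization).** *Let $x_z\in\mathbb R^k$ and $\theta_z=\theta^\circ+\sum_if_i(z)v_i$. If $\sum_i|f_i|_x\le\eta$, then $\theta\in\mathcal M_k$.*

*Proof.* Take optimal expansions of the $f_i$, and give judge $z$ the traits $x_z$. Consider a term $a1_Sv_i$, where $v_i=e_{y_1,1}-e_{y_0,0}$. Create a mass $|a|$ of defendants of type $(y_0,y_1)$. They are detained by the judges in $S$ if $a>0$, and by the judges outside $S$ if $a<0$.

This group contributes $a1_S(z)v_i$ to the profile of judge $z$, plus a constant vector. The constant is $|a|e_{y_0,0}$ if $a>0$ and $|a|e_{y_1,1}$ if $a<0$.

The constants have total mass at most $\eta$, so subtracting them from $\theta^\circ$ leaves a nonnegative vector. Supply its $d=1$ cells with always-takers and its $d=0$ cells with never-takers. ∎

The next construction interleaves digits, as space-filling maps do.

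**Lemma B.4 (Folding).** *Let $k<L$ and let $q\ge2$ be an integer. Divide $[0,1)^k$ into cells of side $q^{-L}$, and divide $[-Ar,Ar)^L$ into cells of side $\epsilon=2Arq^{-k}$. There is a bijection between the two sets of cells with the following property. If $\Phi(x)$ is the lower corner of the cell matched with the cell of $x$, then for any points $x_1,\dots,x_J\in[0,1)^k$,*
$$\sum_i|\Phi_i|_x\le LAr+4kLAr\,q^{L-k}.$$

*Proof.* Index both sets of cells by digit strings $(b_0,\dots,b_{kL-1})\in\{0,\dots,q-1\}^{kL}$. The integer coordinates of the two cells are
$$\sum_{n\equiv j\ (\mathrm{mod}\ k)}b_nq^{\lfloor n/k\rfloor}\quad(j=1,\dots,k),\qquad\sum_{n\equiv i\ (\mathrm{mod}\ L)}b_nq^{\lfloor n/L\rfloor}\quad(i=1,\dots,L).$$

The digit $b_n$ is a step function of a single coordinate of $x$. It starts at zero and has total variation at most $2q^{L-\lfloor n/k\rfloor}$. It enters one coordinate of $\Phi$, with coefficient $\epsilon q^{\lfloor n/L\rfloor}$.

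Since $\lfloor n/L\rfloor\le\lfloor n/k\rfloor$, each digit contributes at most $2\epsilon q^L=4Arq^{L-k}$ to the sum of norms. There are $kL$ digits. Each of the $L$ constant terms contributes at most $Ar$. ∎

The last lemma is a weighted, dual form of Alexander's (1990) lower bound on halfspace discrepancy, and it uses his energy method.

**Lemma B.5 (Interpolation).** *Let $x_1,\dots,x_J\in[0,1]^k$ be distinct, and let $\ell_z=\min\{1,\min_{z'\ne z}|x_z-x_{z'}|\}$. For every $f\in\mathbb R^J$,*
$$|f|_x\le C\max_z|f(z)|\,\Big(\sum_z\ell_z^{-1}\Big)^{1/2}.$$

*Proof.* By linear programming duality, $|f|_x$ is the maximum of $\sum_zw_zf(z)$ over the vectors $w$ with $|\sum_{z\in S}w_z|\le1$ for all $S\in\mathcal S(x)$. By the Cauchy–Schwarz inequality, it suffices to prove $\sum_zw_z^2\ell_z\le C$ for such $w$.

Add the point $x_0=(2,0,\dots,0)$ with weight $w_0=-\sum_{z\ge1}w_z$. The weights now sum to zero, and every halfspace has total weight at most two in absolute value. Whenever $|x-x'|=\int(g_\omega(x)-g_\omega(x'))^2\,d\omega$ for all $x,x'$, we have
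$$\mathcal E:=-\sum_{z,z'\ge0}w_zw_{z'}|x_z-x_{z'}|=2\int\Big(\sum_{z\ge0}w_zg_\omega(x_z)\Big)^2d\omega.\tag{4}$$
I use two such representations.

For the first, take $g(x)=1\{\beta'x\ge u\}$, with $\beta$ uniform on the unit sphere and with a constant multiple of Lebesgue measure for $u$. The integrand in (4) is at most four, and it vanishes when $|u|>\max_z|x_z|$. Hence $\mathcal E\le C$.

For the second, let $\psi(u)=(1-|u|)_+$ and $g(x)=\psi((x-a)/t)$. Use the measure $t^{-k}\,da\,dt$ on $\mathbb R^k\times(0,\infty)$. For a unit vector $e$, put
$$G(\sigma)=\int(\psi(u+\sigma e)-\psi(u))^2\,du\le C\min\{1,\sigma^2\}.$$
Then
$$\iint(g(x)-g(x'))^2\,t^{-k}\,da\,dt=\int_0^\infty G(|x-x'|/t)\,dt,$$
which is a finite positive constant times $|x-x'|$. So (4) applies after rescaling the measure.

For $z\ge1$, consider the region where $t<\ell_z/2$ and $|a-x_z|<t$. There, $x_z$ is the only point at which $g$ is nonzero, so these regions are disjoint across $z$. The region for $z$ contributes a constant times
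$$w_z^2\int_0^{\ell_z/2}t^k\|\psi\|_2^2\,t^{-k}\,dt=\tfrac12\|\psi\|_2^2\,w_z^2\ell_z.$$
Therefore $\sum_zw_z^2\ell_z\le C\mathcal E\le C'$. ∎
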